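# General Identifiability When Surrogate Experiments Share Their Units

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of g-identifiability treats each surrogate experiment as a separate distribution. In crossover trials and on online platforms, however, the same units take part in several experiments, and their records can be linked. We ask which causal effects then become identifiable, given a causal graph and a list of the exogenous variables that stay fixed between runs. We give a necessary and sufficient graphical condition, based on two obstructions called *braids* and *forks*, and a sound and complete algorithm. Linked experiments can identify a c-factor that none of them identifies alone, which unlinked experiments never do. When no noise variable is assumed fixed, the gain comes entirely from stable confounders among the outcomes and their untreated causes. Stability of a confounder of the treatment is irrelevant. Finally, although g-identifiability is decidable in polynomial time, linking a single pair of experiments makes the problem NP-complete.

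## 1 INTRODUCTION

Lee, Correa and Bareinboim [2019] characterized when an effect $P_{\mathbf x}(\mathbf y)$ can be computed from a causal graph and an arbitrary collection of experiments. They called the problem g-identifiability (gID), and its obstruction a *thicket*. Kivva et al. [2022] revisited the result under positivity. The answer has a simple form: the effect is built from c-factors, and each c-factor must be identifiable from one experiment on its own.

A thicket yields two models that agree on every experiment. The proof of agreement pairs up the units of the two models, and the pairing depends on the experiment. It therefore says nothing about an analyst who can follow a unit from one experiment to the next. What can that analyst identify?

**Example 1. (Crossover trial)** Two drugs act on two risk factors of a disease: $X_i\to R_i\to Y$ and $X_i\leftrightarrow R_i$ for $i=1,2$, with $R_1\leftrightarrow R_2$. The effect $P_{x_1,x_2}(y)$ is not g-identifiable from the experiments $\{X_1\}$ and $\{X_2\}$. Suppose that each patient takes part in both, and that the confounder of $R_1$ and $R_2$ is a permanent trait. Writing the run as a superscript,
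$$P_{x_1,x_2}(y)=\sum_{r_1,r_2}P\big(R_1^{(1)}=r_1,\,R_2^{(2)}=r_2\big)\,P_{x_1}(y\mid r_1,r_2).\qquad\square$$

**Example 2. (Linking that fails)** Let $W_i\to X_i\to R_i$ for $i=1,2$, and let
$$R_2\leftrightarrow R_1\leftrightarrow W_1\leftrightarrow W_2\leftrightarrow X_1\leftrightarrow X_2 .$$
Each unit is run once under an intervention on $R_2$ and once under an intervention on $R_1$, with all exogenous variables unchanged. The first run identifies $P_{x_1}(r_1)$ and the second identifies $P_{x_2}(r_2)$. Yet $P_{x_1,x_2}(r_1,r_2)$ is not identifiable, as Theorem 1 will show. $\square$

Earlier work leaves this question open. Lee and Shpitser [2020] and Kivva et al. [2026] allow more general inputs than gID, but each input concerns a single run. Correa et al. [2021] identify cross-world queries from single-world inputs, the reverse of our task. Raghavan and Bareinboim [2025, 2026] study counterfactual data obtainable when a unit passes through each mechanism at most once. Repeated measurement is treated for particular designs by Holland [1986], Imai et al. [2013] and Chernozhukov et al. [2013], and in the limit of infinitely many measurements per unit by Weinstein and Blei [2024]. We know of no complete criterion for general graphs and finitely many linked experiments.

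We make three contributions. 1. We introduce braids and forks, and use them to construct positive models that agree on all linked records but disagree on the effect (Sec. 3). 2. We give an algorithm that identifies the effect in every remaining case (Sec. 4). 3. We show that the decision problem is NP-complete, and determine which stability assumptions can matter (Sec. 4).

## 2 PRELIMINARIES

Let $\mathcal G$ be an acyclic semi-Markovian graph on $\mathbf V$. We write $\mathcal G[\mathbf A]$ for an induced subgraph, $pa(V)$ for the parents of $V$, and $An(\mathbf A)_{\mathcal G}$ for the ancestors of $\mathbf A$, including $\mathbf A$. The *c-components* of a graph are its connected components under bidirected edges. A set $\mathbf A$ is *c-connected* if $\mathcal G[\mathbf A]$ has one c-component.

A model compatible with $\mathcal G$ has an unobserved confounder (UC) for each bidirected edge and a *noise* variable for each vertex. We call these *sources*. They are mutually independent, and $V=f_V(pa(V),\mathbf U_V)$, where $\mathbf U_V$ consists of the sources at $V$. A mechanism may ignore some of its arguments. As in gID, observed domains are finite and otherwise unrestricted.

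The c-factor of a set $\mathbf S$ is
$$Q[\mathbf S](\mathbf v)=P\big(f_R(\mathbf v_{pa(R)},\mathbf U_R)=v_R\text{ for all }R\in\mathbf S\big).$$
Fix disjoint sets $\mathbf X$ and $\mathbf Y\neq\emptyset$, and put $\mathbf D=An(\mathbf Y)_{\mathcal G[\mathbf V\setminus\mathbf X]}$. We call the c-components of $\mathcal G[\mathbf D]$ the *districts*. The factorization of Tian and Pearl [2002] gives
$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}\ \prod_{\text{districts }\mathbf S}Q[\mathbf S](\mathbf v),\tag{1}$$
where $\mathbf v$ is any extension of $(\mathbf d,\mathbf x)$.

## 3 LINKED IDENTIFIABILITY

The analyst declares a set $\Sigma$ of sources to be *stable*. The others are *unstable*: they may or may not change between runs. A variable is *rigid* if all its sources are stable.

**Definition 1** (Panel)**.** A panel is a list $(\mathbf Z_1,\dots,\mathbf Z_k)$ of subsets of $\mathbf V$, with repetitions allowed. A unit of the panel has a vector $(U^{(1)},\dots,U^{(k)})$ for every source $U$, and each entry has the law of $U$. The vectors of different sources are independent. The entries of a stable source are equal, and those of an unstable source are coupled arbitrarily.

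Run $j$ evaluates the model under $do(\mathbf z_j)$ at the $j$th entries. The resulting tuple $\mathbf w=(\mathbf w^{(1)},\dots,\mathbf w^{(k)})$ of assignments to $\mathbf V$ is the unit's *record*. The data consist of the law of the record for every choice of levels $(\mathbf z_1,\dots,\mathbf z_k)$.

Thus no run has a causal effect on another. The couplings are an unknown part of the model.

A record is *feasible* if it agrees with the levels and each rigid variable, when not intervened on, responds to equal parent values with equal values. Other records have probability zero. A law is *positive* if every feasible record has positive probability.

**Definition 2** ($\ell$-Identifiability)**.** Let $\mathbb P$ be a finite collection of panels. The effect of $\mathbf X$ on $\mathbf Y$ is $\ell$-identifiable from $(\mathbb P,\Sigma)$ in $\mathcal G$ if any two models with the same positive laws for all panels in $\mathbb P$ have the same $P_{\mathbf x}(\mathbf y)$ for all $\mathbf x,\mathbf y$.

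When every panel has length one, this is g-identifiability.

### BRAIDS AND FORKS

In Example 1, different members of a district are read in different runs. We now describe when this is legitimate.

**Definition 3** (Schedule)**.** The *blocks* of a district $\mathbf S$ are its connected components under the unstable bidirected edges of $\mathcal G[\mathbf S]$. A *schedule* for $\mathbf S$ in a panel is a map $\alpha:\mathbf S\to\{1,\dots,k\}$ that is constant on blocks and satisfies $R\notin\mathbf Z_{\alpha(R)}$ for all $R\in\mathbf S$. For $\mathbf H\supseteq\mathbf S$, write
$$\mathbf H^\alpha_j=An\big(\alpha^{-1}(j)\big)_{\mathcal G[\mathbf H\setminus\mathbf Z_j]}.$$

**Definition 4** (Braid, fork)**.** A *braid* for $\alpha$ is a c-connected set $\mathbf H\supsetneq\mathbf S$ with $\mathbf H=\bigcup_j\mathbf H^\alpha_j$. A *fork* for $\alpha$ is a non-rigid $N\in\mathbf S$ that lies in $\mathbf S^\alpha_j$ for some $j\ne\alpha(N)$. A schedule is *clear* if it has no braid and no fork.

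A braid resembles a hedge [Shpitser and Pearl, 2006], except that its directed paths may belong to different runs. A fork is a variable that is needed in two runs and may behave differently in them. A panel of length one has no forks, and its braids are the vertex sets of the hedges from which thickets are assembled.

In Example 1, the schedule $R_i\mapsto i$ is clear. If we add a non-rigid $C$ with $C\to R_1$, $C\to R_2$ and $C\leftrightarrow R_1$, then $C$ is a fork for every schedule extending this one. In Example 2, the only schedule has the whole vertex set as a braid.

**Lemma 1.** *Every braid contains a member of $\mathbf X$.*

*Proof.* Some $T\in\mathbf H\setminus\mathbf S$ has a bidirected edge to $\mathbf S$. Since $\mathbf S$ is a district, $T\notin\mathbf D$. There is a directed path in $\mathcal G[\mathbf H]$ from $T$ to $\mathbf S\subseteq\mathbf D$. If it avoided $\mathbf X$, then $T$ would lie in $\mathbf D$. $\square$

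### 3.1 NON-IDENTIFIABILITY WITH LOCKS

Throughout this subsection, $\mathbf S$ is a district with no clear schedule in any panel, and $k\ge1$ bounds the panel lengths. We build two models that differ in a parity shared among the members of $\mathbf S$. The parity can be read only along a schedule, and each schedule receives a *lock* that hides it.

Each variable $V$ has a finite *state* $\omega_V$, which is the same in all runs. We also use *fresh* random variables, drawn independently in each run. Each belongs to an unstable edge or to a non-rigid variable, so it can be stored in an unstable source.

In the first model the states have a product law $\beta=\prod_V\beta_V$ of full support. A function is *centered at $V$* if its average over $\omega_V\sim\beta_V$ vanishes identically. The next lemma supplies the second model. It is a perturbation argument in the spirit of Evans [2018].

**Lemma 2.** *Let $\Phi=\sum_t\Phi_t$ be a finite sum. Suppose that each $\Phi_t$ depends only on the states of a c-connected set $\mathbf H_t\supseteq\mathbf S$ and is centered at every member of $\mathbf H_t$. Then, for small $\varepsilon>0$, states with law $(1+\varepsilon\Phi)\beta$ can be generated with each $\omega_V$ a function of the sources at $V$.*

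*Proof.* By expanding in a product basis, we may assume that $\Phi_t=\prod_{V\in\mathbf H_t}\phi_{t,V}(\omega_V)$ with centered factors. For each $t$, put independent uniform signs on the edges of a bidirected spanning tree of $\mathbf H_t$. Let $\rho_{t,V}$ be the product of those signs at $V$. Given the signs, let each $V$ use its noise to draw $\omega_V$ from
$$\Big(1+\sum_{t:\,V\in\mathbf H_t}\varepsilon^{1/|\mathbf H_t|}\rho_{t,V}\,\phi_{t,V}\Big)\beta_V ,$$
which is a probability law for small $\varepsilon$.

Multiply these laws and average over the signs. In each term of the product, every vertex selects at most one index $t$. The term survives only if, for each $t$, the vertices selecting $t$ form either $\emptyset$ or $\mathbf H_t$. Otherwise some sign of the $t$th tree occurs exactly once. All the $\mathbf H_t$ contain $\mathbf S$, so at most one index is selected. The surviving terms sum to $(1+\varepsilon\Phi)\beta$. $\square$

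**Inputs and tables.** Each non-rigid variable draws a fresh *ticket*, uniform on $\{1,\dots,k\}$. The *input* of $V$ consists of the values of its parents and its ticket, if it has one. A *table* of $V$ is a function on its inputs, stored in $\omega_V$. The value of $V$ consists of a sign $b_V$ and one *lock coordinate* for each path through $V$ chosen below. Under $\beta$, all the listed parts of all states are independent.

For each panel and each schedule $\alpha$ for $\mathbf S$ in it, fix one braid or fork, and build a lock $g$ with a weight $\Psi_g$ as follows.

**The lock of a braid $\mathbf H$.** For each $T\in\mathbf H\setminus\mathbf S$, choose a directed path $\pi=(T_0=T,\dots,T_m)$ in $\mathcal G[\mathbf H]$ that ends in $\mathbf S$ and avoids $\mathbf Z_{\alpha(T_m)}$. Let $q=k^{|\mathbf V|}+1$. For this path, give each $T_i$ a table $n_i$ with values modulo $q$, uniform among the tables that take *at most $k$ distinct values*. The coordinates along $\pi$ are
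$$c_0=n_0(\text{input}),\qquad c_i=c_{i-1}+n_i(\text{input})\pmod q.\tag{2}$$
The sumset $K_\pi=\operatorname{im}n_0+\dots+\operatorname{im}n_m$ has at most $k^{m+1}<q$ elements. Define
$$\Gamma_\pi=1-\frac{q}{q-|K_\pi|}\,\mathbf 1[0\notin K_\pi],\qquad \Psi_g=1-\prod_\pi\Gamma_\pi .$$
Adding a constant to $n_i$ preserves its law and translates $K_\pi$. Exactly $q-|K_\pi|$ of the $q$ constants give a translate that misses $0$. Hence $\Gamma_\pi$ has mean zero over each single table $n_i$.

**The lock of a fork $N$.** Choose a directed path $(T_0=N,\dots,T_m)$ in $\mathcal G[\mathbf S\setminus\mathbf Z_j]$ with $\alpha(T_m)=j\ne\alpha(N)$. The state of $N$ includes a number $\theta$, uniform on $k+1$ points of $(0,1)$. Its coordinate is a fresh coin, equal to $0$ with probability $\theta$ and to $1$ otherwise. For $i\ge1$, the coordinate of $T_i$ is the value of a uniformly random binary table at its input.

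By Lagrange interpolation, there is a function $h$ with $\mathbb E[h(\theta)p(\theta)]=p'(0)$ for all polynomials $p$ of degree at most $k$. Define
$$\Psi_g=h(\theta)\cdot\mathbf 1[\text{for all }i\ge1,\text{ the table of }T_i\text{ always returns the coordinate of }T_{i-1}].$$

**The signs.** A variable *fires* in a run if it belongs to $\mathbf S$, is not intervened on, and has all its lock coordinates equal to $0$.

For each $V\in\mathbf D\setminus\mathbf Y$, choose a child $\operatorname{next}(V)\in\mathbf D$. Give every $V\in\mathbf V$ a table $e_V$ of independent signs with mean $1/2$. Include a uniform sign $s_R$ in the state of each $R\in\mathbf S$. Put a fresh uniform sign on every unstable edge of $\mathcal G[\mathbf S]$, and let $\sigma_R$ be the product of those at $R$. Set
$$b_V=\eta_V\prod_{W:\,\operatorname{next}(W)=V}b_W,\qquad
\eta_V=\begin{cases}e_V(\text{input})\,s_V\,\sigma_V&\text{if $V$ fires},\\ e_V(\text{input})&\text{otherwise.}\end{cases}\tag{3}$$

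**The two models.** In $\mathcal M_1$ the states have law $\beta$. In $\mathcal M_2$ they have law $(1+\varepsilon\Phi)\beta$, where
$$\Phi=\prod_{R\in\mathbf S}s_R\ \prod_g\Psi_g$$
and $\varepsilon$ is small enough for Lemma 2 and for $1+\varepsilon\Phi>0$.

To see that Lemma 2 applies, expand the weights of the braid locks. Each resulting term depends on the states of the union of $\mathbf S$ with some braids, which is c-connected. It is centered at $R\in\mathbf S$ because of $s_R$. It is centered at any other vertex $T$ of the union because of the first table on a path starting at $T$, which occurs in exactly one factor $\Gamma_\pi$.

Fix a record $\mathbf w$ and the tickets $\tau$. Together they determine all inputs, which variables fire, and the required values of the $\eta_V$. The record occurs exactly when all equations of non-intervened variables hold at these inputs. This event is the intersection of an event $\mathcal E_0$, for the equations (3), and one event $\mathcal E_g$ for each lock. In $\mathcal M_1$ they involve independent random variables. Therefore
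$$P^2(\mathbf w\mid\tau)-P^1(\mathbf w\mid\tau)=\varepsilon\,\lambda_0\prod_g\lambda_g,\tag{4}$$
where $\lambda_0=\mathbb E\big[\mathbf 1_{\mathcal E_0}\prod_Rs_R\big]$ and $\lambda_g=\mathbb E[\mathbf 1_{\mathcal E_g}\Psi_g]$, with expectations taken in $\mathcal M_1$.

**Lemma 3.** *All panel laws of both models are positive.*

*Proof.* Take a feasible record. With positive probability, all tickets in run $j$ equal $j$ for every $j$, and all signs $s_R$ and all fresh signs equal $1$. Two non-intervened copies of a variable then share an input only if the variable is rigid, and in that case their recorded values are equal. So the record prescribes at most $k$ entries of each table, without conflict. Each table has positive probability of meeting such a prescription, and the coins can take any values. This proves the claim for $\mathcal M_1$. The states of $\mathcal M_2$ have the same support. $\square$

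**Lemma 4.** *The two models agree on every panel.*

*Proof.* We show that some factor in (4) vanishes.

First suppose that some block has no run in which all its members fire. We adapt the path-flipping argument of Lee et al. [2019, Lemma 4]. Fix $R_0$ in the block. For each run $j$, choose a member $R_j$ that does not fire, and a possibly empty path of unstable edges in the block from $R_0$ to $R_j$. Negate $s_{R_0}$ and, in each run, the fresh signs on the chosen path. In run $j$ this changes $s_R\sigma_R$ only at $R=R_j$, where the product is not used. The map preserves probability and $\mathcal E_0$, and it negates $\prod_Rs_R$. Hence $\lambda_0=0$.

Otherwise, choose for each block a run in which all its members fire. This is a schedule $\alpha$. Let $g$ be its lock.

If $g$ comes from a braid, consider one of its paths $\pi$. In run $\alpha(T_m)$, no vertex of $\pi$ is intervened on and $c_m=0$. On $\mathcal E_g$, equation (2) gives $0\in K_\pi$, so $\Gamma_\pi=1$. This holds for every $\pi$. Thus $\Psi_g=0$ on $\mathcal E_g$, and $\lambda_g=0$.

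If $g$ comes from a fork, then $T_m$ has coordinate $0$ in run $j$, and no vertex of the path is intervened on in that run. The indicator in $\Psi_g$ makes $\lambda_g$ zero unless $N$ also has coordinate $0$ in run $j$. But $N$ fires in the different run $\alpha(N)$. In the remaining case its recorded coins therefore have probability $\theta^a(1-\theta)^{a'}$, with $a\ge2$ and $a+a'\le k$. This polynomial has derivative zero at $0$, and the tables are independent of $\theta$. Again $\lambda_g=0$. $\square$

**Lemma 5.** *For every $\mathbf x$, the two models disagree on $P_{\mathbf x}(\mathbf Y)$.*

*Proof.* Apply (4) to a single run under $do(\mathbf x)$. We compare the expectations of
$$\chi=\prod_{V\in\mathbf Y}b_V=\prod_{V\in\mathbf D}\eta_V,$$
where the second equality follows from (3).

In a single run, $\lambda_g$ depends only on the coordinates of lock $g$. For a braid, each table is read at most once, and the joint law of $n_i(\text{input})$ and $\operatorname{im}n_i$ does not depend on the input. For a fork, let $\kappa>0$ be the probability of the indicator in $\Psi_g$. Then $\lambda_g$ equals $\kappa$ if all coordinates are $0$, equals $-\kappa$ if all are $1$, and vanishes otherwise.

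If some member of $\mathbf S$ does not fire, then $\lambda_0=0$. If all fire, averaging over the $s_R$ and using $\prod_R\sigma_R=1$ gives
$$\lambda_0=\prod_{R\in\mathbf S}\frac{\eta_R}{4}\prod_{V\notin\mathbf S\cup\mathbf X}\frac{2+\eta_V}{4}.$$
On $\mathbf V\setminus\mathbf X$, the signs $b$ and $\eta$ determine each other. The sum of $\chi\lambda_0$ over the signs is therefore $2^{-|\mathbf D|}$. The remaining sum splits over the locks, giving
$$\mathbb E^2_{\mathbf x}[\chi]-\mathbb E^1_{\mathbf x}[\chi]=\varepsilon\,2^{-|\mathbf D|}\prod_g\Lambda_g .$$
Here $\Lambda_g$ is the sum of $\lambda_g$ over the values of the coordinates of $g$ that agree with $\mathbf x$ and vanish on $\mathbf S$.

For a fork, $\Lambda_g=\kappa>0$. For a braid, run (2) with each table read at a fixed input and with the coordinates of $\mathbf X$ set by $\mathbf x$. Let $F_\pi$ be the event that every vertex of $\mathbf S$ on $\pi$ gets coordinate $0$. Different paths have independent tables, so
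$$\Lambda_g=\prod_\pi P(F_\pi)-\prod_\pi\mathbb E[\Gamma_\pi\mathbf 1_{F_\pi}].$$
The increments in (2) are independent and uniform, and $\mathbf S\cap\mathbf X=\emptyset$, so each $P(F_\pi)$ is positive. By Lemma 1, one of the paths starts in $\mathbf X$. For that path, $F_\pi$ does not involve $n_0$, while $\Gamma_\pi$ has mean zero over $n_0$. The second product vanishes, and $\Lambda_g>0$. $\square$

### 3.2 A GRAPHICAL CONDITION FOR NON-$\ell$-IDENTIFIABILITY

**Theorem 1.** *If some district has no clear schedule in any panel, then the effect of $\mathbf X$ on $\mathbf Y$ is not $\ell$-identifiable.*

*Proof.* The two models respect $\Sigma$, since only the fresh variables change between runs. Now apply Lemmas 3, 4 and 5. $\square$

The domains in this construction grow with the panel length. Appendix A.1 shows that some growth is unavoidable.

## 4 A COMPLETE ALGORITHM FOR $\ell$-IDENTIFIABILITY

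Classical identification alternates between taking ancestors and taking a c-component [Tian and Pearl, 2002, Huang and Valtorta, 2006]. We apply these steps to parallel copies of the graph, as in twin networks [Balke and Pearl, 1994] and counterfactual factorizations [Correa et al., 2021]. Ancestors are taken within each run, while c-components are taken across all runs at once.

Fix a panel and an assignment $\mathbf v$. For a tuple of sets $\vec{\mathbf A}=(\mathbf A_1,\dots,\mathbf A_k)$, let $P_{\vec{\mathbf A}}$ be the law of the record when run $j$ sets $\mathbf V\setminus\mathbf A_j$ to its values in $\mathbf v$. The sources keep the panel's coupling. The data contain this law for $\mathbf A_j=\mathbf V\setminus\mathbf Z_j$.

**Algorithm 1** (LID). For each district $\mathbf S$, try every panel and every fork-free schedule $\alpha$ in it, as follows.

1. Set $\mathbf A_j\leftarrow\mathbf V\setminus\mathbf Z_j$ for all $j$.
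2. Set $\mathbf A_j\leftarrow An(\alpha^{-1}(j))_{\mathcal G[\mathbf A_j]}$ for all $j$. Update $P_{\vec{\mathbf A}}$ by marginalization.
3. Let $\mathbf C$ be the c-component of $\mathcal G[\bigcup_j\mathbf A_j]$ containing $\mathbf S$. Set $\mathbf A_j\leftarrow\mathbf A_j\cap\mathbf C$ for all $j$. Update $P_{\vec{\mathbf A}}$ by (5) below.
4. Repeat Steps 2 and 3 until nothing changes. If $\bigcup_j\mathbf A_j=\mathbf S$, accept $\alpha$ and output $Q[\mathbf S](\mathbf v)=P_{\vec{\mathbf A}}(\mathbf v,\dots,\mathbf v)$.

If every district has an accepted schedule, return (1). Otherwise, fail.

**Lemma 6.** *If $P_{\vec{\mathbf A}}$ is positive before Step 2 or Step 3, then the law after that step is positive and can be computed from it.*

*Proof.* Let $\vec{\mathbf A}'$ be the new tuple.

In Step 2, no variable of $\mathbf A'_j$ has a parent in $\mathbf A_j\setminus\mathbf A'_j$. The retained copies thus take the same values in both regimes, so their new law is a marginal of the old one. For positivity, take a feasible record for $\vec{\mathbf A}'$. For each rigid variable, choose a function of its parents that agrees with its non-intervened copies. Refill $\mathbf A_j\setminus\mathbf A'_j$ in topological order, using these functions for rigid variables and arbitrary values for the others. The result is feasible for $\vec{\mathbf A}$ and agrees with the given record on the retained copies.

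For Step 3, take a feasible record $\mathbf w$ for $\vec{\mathbf A}'$. It is also feasible for $\vec{\mathbf A}$, because all copies of any $V\notin\mathbf C$ equal $v_V$. Order $\mathbf A=\bigcup_j\mathbf A_j$ topologically. Write $\mathbf w_V$ for the recorded copies of $V$, and $\mathbf w_{<V}$ for those of its predecessors. Let $\mathcal E_V$ be the event
$$f_V\big(\mathbf w^{(j)}_{pa(V)},\mathbf U_V^{(j)}\big)=w_V^{(j)}\quad\text{for all }j\text{ with }V\in\mathbf A_j .$$
The runs agree with $\mathbf w$ on an initial segment of the order exactly when $\mathcal E_V$ holds throughout that segment. Events belonging to different c-components of $\mathcal G[\mathbf A]$ involve disjoint sources, so they are independent. Hence, for $V\in\mathbf C$,
$$P_{\vec{\mathbf A}}(\mathbf w_V\mid\mathbf w_{<V})=P\big(\mathcal E_V\mid \mathcal E_W\text{ for all }W\in\mathbf C\text{ with }W<V\big).$$
Multiplying over $\mathbf C$ gives
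$$P_{\vec{\mathbf A}'}(\mathbf w)=P\Big(\bigcap_{V\in\mathbf C}\mathcal E_V\Big)=\prod_{V\in\mathbf C}P_{\vec{\mathbf A}}(\mathbf w_V\mid\mathbf w_{<V})>0.\tag{5}$$
Infeasible records have probability zero. $\square$

**Lemma 7.** *LID accepts a schedule if and only if it is clear. On acceptance, $\mathbf A_j=\mathbf S^\alpha_j$ for all $j$. The graphical test takes polynomial time.*

*Proof.* Let $\mathbf H$ be $\mathbf S$ or a braid. The inclusions $\mathbf H^\alpha_j\subseteq\mathbf A_j$ hold initially. Step 2 preserves them, since each vertex of $\mathbf H_j^\alpha$ has a directed path to $\alpha^{-1}(j)$ inside $\mathbf H_j^\alpha$. Step 3 preserves them, since $\mathbf H=\bigcup_j\mathbf H_j^\alpha$ is c-connected. So a schedule with a braid is rejected.

At termination, $\mathbf A=\bigcup_j\mathbf A_j$ is c-connected and $\mathbf A_j\subseteq\mathbf A^\alpha_j$. Thus $\mathbf A$ is either $\mathbf S$ or a braid. In the first case the two inclusions give $\mathbf A_j=\mathbf S_j^\alpha$. At most $k|\mathbf V|$ rounds change the tuple, and forks are found by computing ancestors. $\square$

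**Theorem 2** (Soundness)**.** *Every expression returned by LID equals $P_{\mathbf x}(\mathbf y)$.*

*Proof.* By Lemmas 6 and 7, the output of Step 4 is the probability that
$$f_R\big(\mathbf v_{pa(R)},\mathbf U_R^{(j)}\big)=v_R\quad\text{for all }j\text{ and all }R\in\mathbf S^\alpha_j .$$
There is no fork, so any such $R$ with $j\ne\alpha(R)$ is rigid. Its condition in run $j$ repeats its condition in run $\alpha(R)$ and can be dropped.

The remaining conditions use just one value of each source that they involve. A stable source has only one value. An unstable source is attached either to a single member of $\mathbf S$ or to two members of one block, so it is read in only one run. These values are independent and have the laws of their sources. The probability is therefore $Q[\mathbf S](\mathbf v)$, and (1) applies. $\square$

For a running example, delete $W_2\leftrightarrow X_1$ from Example 2. Step 2 leaves $\mathbf A_i=\{W_i,X_i,R_i\}$, Step 3 removes the $X_i$, and Step 2 then removes the $W_i$. The result is the back-door formula $\sum_{\mathbf w}P(\mathbf r\mid\mathbf x,\mathbf w)P(\mathbf w)$, applied to spliced data in which $(W_i,X_i,R_i)$ is taken from run $i$.

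**Theorem 3** (Completeness)**.** *The following are equivalent:*

1. *The effect of $\mathbf X$ on $\mathbf Y$ is $\ell$-identifiable from $(\mathbb P,\Sigma)$ in $\mathcal G$.*
2. *Every district has a clear schedule in some panel.*
3. *LID returns an expression.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, Lemma 7 gives $2\Rightarrow3$, and Theorem 2 gives $3\Rightarrow1$. $\square$

**Corollary 1** (What linking can do)**.**

(a) *If no UC with both ends in one district is stable, then the effect is $\ell$-identifiable exactly when it is g-identifiable from the unlinked experiments.*

(b) *If no noise is declared stable, then $\ell$-identifiability depends on $\Sigma$ only through the UCs with both ends in one district.*

(c) *Repeating an experiment within a panel never helps.*

(d) *For each $k\ge2$, some effect is identifiable when $k$ given experiments are linked, but not from all panels that link at most $k-1$ of them.*

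*Proof.* (a) Each district is one block, so all schedules are constant. A constant schedule is clear exactly when it is clear for its run taken as a panel of length one.

(b) No variable is rigid, so $\Sigma$ enters Definitions 3 and 4 only through the blocks.

(c) If $\mathbf Z_i=\mathbf Z_j$, move $\alpha^{-1}(j)$ to run $i$. This replaces $\mathbf H_i^\alpha$ and $\mathbf H^\alpha_j$ by their union and $\emptyset$, which creates no braid and no fork.

(d) Extend Example 1 to $k$ drugs, with a stable path $R_1\leftrightarrow\dots\leftrightarrow R_k$. If $R_i$ is not scheduled in a run of $\{X_i\}$, then $\mathbf S\cup\{X_i\}$ is a braid. Scheduling each $R_i$ in the run of $\{X_i\}$ is clear, and so is any schedule for $\{Y\}$. $\square$

Part (b) contrasts with fixed-effects methods, which exploit the stability of a confounder of the treatment. Here that assumption is irrelevant, and the useful confounders are those inside the districts. Theorem 3 also remains valid in the usual panel model, with stable UCs and independently redrawn noise (Appendix A.2).

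A district with $r$ blocks has at most $k^r$ schedules in a panel of length $k$. The decision problem is thus polynomial when $r$ is bounded or $k=1$. In general the search over schedules is hard.

**Theorem 4** (Complexity)**.** *Deciding $\ell$-identifiability is NP-complete. It remains so with one treatment, one outcome and three experiments, of which only two are linked.*

*Proof.* A clear schedule for each district is a certificate, which Lemma 7 verifies in polynomial time.

For hardness, take a 3-CNF formula in $n$ variables. Create vertices $X,Y,R_1,\dots,R_n$, with $R_i\to Y$ for all $i$ and with $X\leftrightarrow R_1\leftrightarrow\dots\leftrightarrow R_n$. For each clause $c$, create one vertex per literal, with
$$X\leftrightarrow L_{c,1}\leftrightarrow L_{c,2}\leftrightarrow L_{c,3},\qquad X\to L_{c,3}.$$
Add $L_{c,t}\to R_i$ when that literal involves variable $i$. Declare all UCs stable. Let $\mathbf Z_1$ consist of the vertices of positive literals and $\mathbf Z_2$ of those of negative literals. The panels are $(\mathbf Z_1,\mathbf Z_2)$ and $(\{X,R_1\})$, and the query is $P_x(y)$.

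The districts are $\{Y\}$, the clause triples, and $\mathbf S=\{R_1,\dots,R_n\}$. The second panel has no schedule for $\mathbf S$. By Lemma 1, it has a clear schedule for every other district.

Schedules for $\mathbf S$ in the first panel correspond to truth assignments, with $\alpha(R_i)=1$ meaning true. A literal vertex with child $R_i$ belongs to $\mathbf Z_{\alpha(R_i)}$ exactly when the literal is true. There are no forks, because $\mathcal G[\mathbf S]$ has no directed edges.

A braid contains $X$, and hence some child $L_{c,3}$ of $X$. Being c-connected, it also contains $L_{c,1}$ and $L_{c,2}$. Each of these three vertices has only one directed path to $\mathbf S$, so all three literals are false. Conversely, if clause $c$ is false, then $\mathbf S\cup\{X,L_{c,1},L_{c,2},L_{c,3}\}$ is a braid. The clear schedules for $\mathbf S$ are therefore the satisfying assignments. $\square$

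## 5 CONCLUSIONS

We characterized the causal effects that can be identified when surrogate experiments share their units. The gID requirement of one experiment per district becomes a requirement of one run per block, chosen so that no braid or fork arises. This freedom identifies new effects, and it makes the decision problem NP-complete. The characterization assumes unrestricted finite domains and no carry-over between runs. We leave open the criterion for prescribed small domains, and the criterion when particular UCs are known to be redrawn independently.

## A SUPPLEMENTARY MATERIAL

### A.1 COUNTEREXAMPLES NEED LARGE DOMAINS

Let $W\to X\to Y$ and $X\leftrightarrow W\leftrightarrow Y$, with all sources stable. Take one panel, consisting of an observational run followed by $d$ runs of the experiment $\{W,Y\}$. The only schedule for $\{Y\}$ uses the first run and has the braid $\{W,X,Y\}$. So $P_x(y)$ is not $\ell$-identifiable.

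Suppose, however, that $W$ is known to have at most $d$ values. Using each as a level reveals the unit's entire function $w\mapsto f_X(w,\mathbf U_X)$. Let $\mathcal E$ be the event that this function is constantly $x$, a principal stratum in the sense of Frangakis and Rubin [2002]. Positivity gives $P(\mathcal E)>0$. The event forces $X=x$ in the first run, and it is independent of $\mathbf U_Y$ because $X$ and $Y$ share no source. Hence
$$P_x(y)=P\big(Y^{(1)}=y\mid\mathcal E\big).$$
Every counterexample for this instance must therefore give $W$ more than $d$ values.

### A.2 STABLE CONFOUNDERS WITH INDEPENDENT NOISE

**Proposition 1.** *Let $\Sigma$ be the set of all UCs. Theorem 3 still holds if Definition 2 is restricted to models whose noises are independent across runs.*

*Proof.* Soundness passes to any subclass of models. For necessity, we modify the models of Sec. 3.1. If $V$ has a UC, store the unchanging part of its noise in that UC, where the other endpoint ignores it. The remaining noise of $V$ is fresh.

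If $V$ has no UC, it lies on no path of a lock. Replace $e_V(\text{input})$ by a fresh sign of mean $1/2$, which leaves the proofs of Lemmas 3–5 intact. The only other possible part of its state is $s_V$, when $\mathbf S=\{V\}$. In that case any schedule would be clear, so none exists, and $V$ is intervened on in every run. No panel reads $s_V$, so it may be redrawn in each run as well. $\square$
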